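# A Sharp Threshold for Undetermined and Unstable Shocks in Optimal Duct Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the least squares design of a quasi-one-dimensional duct with one shock, in the formulation of Cliff, Heinkenschloss, and Shenoy, and ask whether the optimal duct determines the optimal flow. The target is the velocity in a strictly diverging duct that lies strictly within the slope bounds, with its shock smoothed over a small width $\epsilon$. The answer depends on an explicit number $\Theta$. For $\Theta<1$ the optimal shock stands in a diverging section. For $\Theta>1$ and lower slope bound zero, it stands inside a straight section with length of order $\sqrt\epsilon$, and the optimal duct carries a continuum of flows. For $\Theta>1$ and a negative lower bound, the optimal flow is linearly unstable. For lower bound zero we also find the critical Tikhonov weight that restores uniqueness. The error in the area is of exact order $\sqrt\epsilon$. The test example of the original paper has $\Theta>1$.

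**Key words** Optimal control, Euler flow equations, transonic shock, bang-bang control, nonuniqueness.

**AMS subject classifications** 49K15, 49K40, 76H05

## 1 Introduction

Let $A(x)$, $0\le x\le1$, be the cross section of a duct and let $q=A_x/A$. Frank and Shubin [7] reduced the steady Euler equations in such a duct to one equation for the velocity. In units of the sonic speed it reads

$$f(u)_x=q\,G(u),\qquad f(u)=u+\frac1u,\qquad G(u)=\frac1u-\mu u,\tag{1.1}$$

where $\mu=(\gamma-1)/(\gamma+1)$ and $\gamma>1$. We prescribe

$$u(0)=u_{\rm in}\in(1,\mu^{-1/2}),\qquad u(1)=u_{\rm out}\in(\mu^{1/2},1).\tag{1.2}$$

The flow passes from supersonic to subsonic at a shock $s$, where the traces $u_\pm=u(s\pm)$ satisfy

$$u_-u_+=1.\tag{1.3}$$

Cliff, Heinkenschloss, and Shenoy [3] seek a control $a\le q\le b$ whose flow best fits a target velocity. They make the problem differentiable by treating $s$ as an unknown and by replacing the jump in the target with a smooth transition. The optimizer then selects both a duct and a flow. Only the duct can be built, however, and this raises the question studied here: *does the optimal duct determine the flow for which it was optimized?*

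For a given duct the relevant facts are classical. A shock can stand anywhere in a straight section (see [6]), and non-monotone ducts can have several steady states [5]. Liu [10] proved that a weak shock in a slowly varying duct is stable where the duct diverges and unstable where it converges. Further stability results are in [12] and [11]. These works take the geometry as given. Our task is to find the geometry that the optimization places at the shock.

Suppose the target comes from a strictly diverging duct with $a\le0<\bar q<b$, and that its shock is smoothed over a width $\epsilon$. Without regularization and for small $\epsilon$, the outcome is decided by

$$\Theta=\frac{m_+}{m_-}\cdot\frac{b-q_0}{q_0-a}\cdot\frac{p_+\rho_+}{p_-\rho_-}.\tag{1.4}$$

Here $q_0$ is the value of $\bar q$ at the unsmoothed shock, and $p_\pm,\rho_\pm$ are the pressures and densities on its two sides. The ratio $m_+/m_-$ equals one for symmetric smoothing.

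If $\Theta<1$, every optimal control equals $b$ on both sides of the shock. If $\Theta>1$, it equals $a$ on both sides. In the second case the shock position is undetermined when $a=0$, and the flow is linearly unstable when $a<0$. This happens although the optimal ducts converge uniformly to a strictly diverging one. For $a=0$, a Tikhonov weight $\kappa\epsilon$ restores uniqueness when $\kappa$ is above a critical value, and fails to do so when $\kappa$ is below it.

The closest earlier result is a computation in [3, Section 7]. For a smoothed target it shows an arc $q=a$ upstream of the shock and an arc $q=b$ downstream, and a heuristic explanation is offered. Similar arcs appear in [13] for a prescribed shock position. We show that for $\Theta\ne1$ the switch between the arcs is not at the shock, and we determine on which side it lies.

Nonunique flows past optimized airfoils have been observed numerically [9], [4]. For a time dependent scalar balance law, Bressan and Nguyen [1] construct a control problem whose optimal solutions have a nongeneric shock pattern. We know of no earlier proof that duct design selects undetermined or unstable shocks.

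Section 2 treats a given duct. Section 3 contains the optimality conditions and a result for general continuous targets. The main theorems are in Sections 4 and 5, and Section 6 applies them to the example of [3].

## 2 The Flow in a Given Duct

Set

$$h(u)=\frac{G(u)}{f'(u)},\qquad \Phi(u)=-\ln u-\frac{1-\mu}{2\mu}\ln(1-\mu u^2).$$

Then $\Phi'=1/h$, and (1.1) becomes $\Phi(u)_x=q$. We have $h<0$ on $(0,1)$ and $h>0$ on $(1,\mu^{-1/2})$, and $\Phi$ tends to infinity at $0$ and at $\mu^{-1/2}$.

A *flow* for $q\in L^\infty(0,1)$ is a pair $(u,s)$ satisfying (1.1)–(1.3), where $u$ consists of a Lipschitz branch $[0,s]\to(1,\mu^{-1/2})$ and a Lipschitz branch $[s,1]\to(0,1)$. Uniqueness always refers to this class. The inlet area $A(0)$ is fixed.

Along a flow $\rho uA$ is constant and $pA$ is a constant multiple of $G(u)$. With (1.3) this gives

$$\frac{\rho_+}{\rho_-}=u_-^2,\qquad \frac{p_+}{p_-}=\frac{G(u_+)}{G(u_-)},\qquad G(u_+)-G(u_-)=(1+\mu)(u_--u_+)>0.\tag{2.1}$$

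The function $S(v)=\Phi(v)-\Phi(1/v)$ satisfies

$$S'(v)=f'(v)\Big(\frac1{G(v)}-\frac1{G(1/v)}\Big)>0,\qquad 1<v<\mu^{-1/2}.$$

Integrating $\Phi(u)_x=q$ on the two sides of the shock, we obtain

$$S(u_-)=\ln\frac{A(1)}{A(0)}+\Phi(u_{\rm in})-\Phi(u_{\rm out}),\qquad \ln\frac{A(s)}{A(0)}=\Phi(u_-)-\Phi(u_{\rm in}).\tag{2.2}$$

We record a standard consequence.

**Lemma 2.1** *Let $q\ge0$, let $(u,s)$ be a flow for $q$, and let $I=\{x:A(x)=A(s)\}$. The flows for $q$ are exactly those obtained by moving the shock within $I$. If $u_{\rm out}$ is lowered by any amount, every flow has its shock strictly upstream of $I$.*

**Proof:** The first equation in (2.2) determines $u_-$, and the second determines $A(s)$. On the interval $I$ the constants $u_\pm$ solve (1.1), so every point of $I$ is a shock position. Lowering $u_{\rm out}$ raises $\Phi(u_{\rm out})$ and therefore lowers $u_-$ and $A(s)$. □

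## 3 The Design Problem and Its Optimality Conditions

Given a continuous target $d$, bounds $a<b$, and a weight $\alpha\ge0$, the design problem is

$$\min\ J=\frac12\int_0^1(u-d)^2dx+\frac\alpha2\int_0^1q^2dx\tag{3.1}$$

over all controls $a\le q\le b$ and all flows $(u,s)$ for $q$. The problem of [3] has $\alpha=0$ and $a\ge0$.

Let $\mathcal H(\sigma)=\min_{a\le r\le b}(\sigma r+\alpha r^2/2)$. We call a feasible point with $0<s<1$ *stationary* if there is $\ell\in\mathbb R$ such that the switching function

$$\sigma(x)=\ell\,G(u_\pm)+\int_x^sh(u)(u-d)\,dx',\qquad \pm(x-s)>0,\tag{3.2}$$

satisfies

$$\sigma q+\frac\alpha2q^2=\mathcal H(\sigma)\quad\text{a.e.},\tag{3.3}$$

$$(u_--u_+)\Big(\frac{u_-+u_+}2-d(s)\Big)=\mathcal H(\sigma(s+))-\mathcal H(\sigma(s-)).\tag{3.4}$$

Condition (3.4) is the usual continuity of the Hamiltonian at a free junction. For $\alpha=0$, and up to the choice of units, $\ell$ is the multiplier $\lambda_s$ of [3], and $\sigma/G(u)$ equals $-\lambda_L$ upstream and $\lambda_R$ downstream. This quotient is continuous at the shock, in agreement with Giles and Pierce [8].

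**Lemma 3.1** *A minimizer with $0<s<1$, $q\not\equiv a$, and $q\not\equiv b$ is stationary.*

**Proof:** We use the stretching of [3]. Let $V$ be affine on each side of $s$, with $V(0)=V(1)=0$ and $V(s)=1$. Put $T_\tau(x)=x+\tau V(x)$. For $(r,\tau)$ near $(q,0)$ in $L^\infty\times\mathbb R$, solve (1.1) with control $r\circ T_\tau^{-1}$ from both ends up to $s+\tau$. Let $J(r,\tau)$ be the cost and let $R(r,\tau)=f(u_-)-f(u_+)$. Condition (1.3) is equivalent to $R=0$.

The function $U=u\circ T_\tau$ solves $\Phi(U)'=r(1+\tau V')$, so its branches depend smoothly on $(r,\tau)$ in $W^{1,\infty}$. If $d_1$ is a primitive of $d$, then $\int ud$ equals $-\int U'\,(d_1\circ T_\tau)$ plus boundary terms. Since $d_1\in C^1$, both $J$ and $R$ are $C^1$.

By the Fritz John rule [2, Theorem 6.1.1], there is $(\ell_0,\ell)\ne0$ with $\ell_0\ge0$ such that the derivative of $\ell_0J+\ell R$ is nonnegative in all directions $(r-q,\tau)$ with $a\le r\le b$. The gradient of $R$ in $r$ is the positive step function $G(u_\pm)$. Thus $\ell_0=0$ would force $q\equiv a$ or $q\equiv b$, and we may take $\ell_0=1$. By Fubini's theorem the gradient of $J+\ell R$ in $r$ is $\sigma+\alpha q$. This gives (3.3).

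At almost every fixed $x$, the $\tau$-derivative of $\Phi(u)$ is $\int_0^xqV'-qV$ for $x<s$, and $-\int_x^1qV'-qV$ for $x>s$. For the moving traces $\Phi(u_\pm)$ the term $qV$ is absent. Hence the vanishing of the $\tau$-derivative of $J+\ell R$ reads

$$\tfrac12(u_--d(s))^2-\tfrac12(u_+-d(s))^2+\int_0^1\big(\mathcal H(\sigma)V'+q\sigma'V\big)dx=0.$$

For almost every $x$ we have $\mathcal H(\sigma(y))\le\sigma(y)q(x)+\alpha q(x)^2/2$ for all $y$, with equality at $y=x$. Therefore $(\mathcal H(\sigma))'=q\sigma'$ a.e. The integral equals $\mathcal H(\sigma(s-))-\mathcal H(\sigma(s+))$, which proves (3.4). □

**Theorem 3.2** *Let $\alpha=0$ and let $d$ be continuous.*

*(i) At a stationary point, $q=a$ in a neighborhood of $s$ if $\ell>0$, and $q=b$ in a neighborhood of $s$ if $\ell<0$. If $\ell=0$, then $q$ switches from $a$ to $b$ at $s$.*

*(ii) Suppose $a\ge0$ and $d(1)<1$. Choose $\omega\in(0,1]$ such that $d(x)\ge1$ implies $x+\omega\le1$ and $d>1/u_{\rm in}$ on $[x,x+\omega]$. If*

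$$b\,\omega>\Phi(1/u_{\rm out})-\Phi(u_{\rm in}),\tag{3.5}$$

*then every minimizer with $0<s<1$ has $q=a$ in a neighborhood of $s$. For $a=0$ its duct carries a continuum of flows.*

**Proof:** (i) By (3.3), $q=a$ where $\sigma>0$ and $q=b$ where $\sigma<0$. Both values $\sigma(s\pm)$ have the sign of $\ell$, which settles the case $\ell\ne0$. By (2.1), condition (3.4) becomes

$$d(s)=\tfrac12(u_-+u_+)-(1+\mu)\min\{\ell a,\ell b\}.\tag{3.6}$$

If $\ell=0$, then $h(u)(u-d)>0$ on both sides near $s$. So $\sigma$ is positive just before $s$ and negative just after it.

(ii) The number $\omega$ exists by uniform continuity. Since $q\ge0$, we have $u_{\rm out}\le u\le u_+\le1/u_{\rm in}$ downstream. Thus $u_-\le1/u_{\rm out}$, and (2.2) gives

$$\int_0^1q\,dx\le\Phi(1/u_{\rm out})-\Phi(u_{\rm in})<b\omega.\tag{3.7}$$

In particular $q\not\equiv b$. If $q\equiv a$ there is nothing to prove, so we may apply Lemma 3.1.

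Suppose $\ell\le0$. Then (3.6) gives $d(s)>1$, and so $u<d$ on $(s,s+\omega)$. On this interval $\sigma<0$ and $q=b$, contrary to (3.7). Hence $\ell>0$. The last assertion follows from Lemma 2.1. □

For a shock smoothed over a width $\epsilon$, condition (3.5) requires $b$ to be at least of order $1/\epsilon$. We show next that for such targets the true threshold stays bounded.

## 4 Targets with a Smoothed Shock

We make the following assumptions in Sections 4 and 5.

**(A1)** The function $\bar q$ is Lipschitz, $a\le0<\bar q<b$ on $[0,1]$, and $(\bar u,\bar s)$ is a flow for $\bar q$ with $0<\bar s<1$. Its duct is $\bar A$.

**(A2)** Let $D_0(t)=\bar u_\pm$ for $\pm t>0$. The profile $D$ is continuous and nonincreasing, $D-D_0\in L^1(\mathbb R)$, and $D$ takes the value $(\bar u_-+\bar u_+)/2$ at exactly one point $t_0$. The targets $d=d_\epsilon$ are continuous and satisfy, uniformly in $x$,

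$$d(x)=\bar u(x)+(D-D_0)\Big(\frac{x-\bar s}\epsilon\Big)+O(\epsilon).$$

**(A3)** The weight is $\alpha=\kappa\epsilon$ with a fixed $\kappa\ge0$.

Assumption (A2) covers the cubic bridge of [3], hyperbolic tangent profiles, and arbitrary continuous perturbations of size $O(\epsilon)$.

Write $v=\bar u_-$, $q_0=\bar q(\bar s)$, $G_\pm=G(\bar u_\pm)$, and $h_\pm=h(\bar u_\pm)$. Thus $h_+<0<h_-$. Define the positive numbers

$$m_-=\int_{-\infty}^{t_0}(\bar u_--D)\,dt,\qquad m_+=\int_{t_0}^\infty(D-\bar u_+)\,dt,$$

and the functions

$$W(\Sigma)=\max_{a\le r\le b}\Big\{\Sigma(q_0-r)+\frac\kappa2(q_0^2-r^2)\Big\},\qquad N(\Sigma)=\operatorname{sgn}(\Sigma+\kappa q_0)\sqrt{2W(\Sigma)}.\tag{4.1}$$

The function $W$ is convex and nonnegative, and it vanishes only at $-\kappa q_0$. Hence $N$ is an increasing homeomorphism of $\mathbb R$, and there is a unique number $L$ with

$$N(\Sigma_-)+v^2N(\Sigma_+)=0,\qquad\text{where }\ \Sigma_\pm=LG_\pm+h_\pm m_\pm.\tag{4.2}$$

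Put $\delta=N(\Sigma_-)$. Since $G_-<G_+$, we have $(\Sigma_-+\kappa q_0)/G_->(\Sigma_++\kappa q_0)/G_+$. Together with (4.2) this shows that

$$\delta>0,\qquad \Sigma_+<-\kappa q_0<\Sigma_-.\tag{4.3}$$

**Theorem 4.1** *Assume (A1)–(A3). For small $\epsilon$, problem (3.1) has minimizers, and all of them are stationary. For any choice of minimizers, and more generally for any stationary points with $u\to\bar u$ in $L^2$ as $\epsilon\to0$,*

$$s=\bar s+t_0\epsilon+o(\epsilon),\qquad \ell=L\epsilon+o(\epsilon),\qquad u_-=v-\delta\sqrt\epsilon+o(\sqrt\epsilon).$$

*Moreover, $\|A-\bar A\|_\infty=O(\sqrt\epsilon)$ and*

$$\ln\frac{A(1)}{\bar A(1)}=-S'(v)\,\delta\sqrt\epsilon+o(\sqrt\epsilon).$$

Thus the optimal shock is always too weak and the exit is always too narrow, both by an amount of order $\sqrt\epsilon$.

**Proof:** Constants $C$ do not depend on $\epsilon$.

(i) *Existence.* Consider any feasible points with $u\to\bar u$ in $L^2$. Between $s$ and $\bar s$ we have $|u-\bar u|\ge\inf|\bar u-1|>0$, so $s\to\bar s$. Continue both branches of $\bar u$ slightly beyond $\bar s$ by the equation $\Phi(\bar u)_x=\bar q$. Let $\tilde u$ be the supersonic branch on $[0,s)$ and the subsonic branch on $(s,1]$.

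On each side of $s$ the functions $\Phi(u)$ are uniformly bounded and uniformly Lipschitz. Both inverse branches of $\Phi$ are continuous on $[\Phi(1),\infty)$, so the branches of $u$ are equicontinuous. It follows that $\|u-\tilde u\|_\infty\to0$.

Consequently, for all feasible points in a small $L^2$ neighborhood of $\bar u$, the velocity stays away from $0$, $1$, and $\mu^{-1/2}$, the shock stays away from the ends, and $q\not\equiv a,b$. The reference flow has cost $O(\epsilon)$ and $\|d-\bar u\|_2^2=O(\epsilon)$. So minimizing sequences eventually satisfy $\|u-\bar u\|_2^2\le C\epsilon$. Weak-\* compactness of the controls and lower semicontinuity give a minimizer, and Lemma 3.1 applies to every minimizer.

From now on we consider stationary points with $u\to\bar u$.

(ii) *The shock position.* Put $z=\Phi(u)-\Phi(\tilde u)$ and $Z=\|z\|_\infty$, so that $Z\to0$. Then $z(0)=z(1)=0$, and on each side of $s$

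$$z'=q-\bar q,\qquad \sigma'=-kz+h(u)(d-\tilde u).\tag{4.4}$$

Here $k-h(\tilde u)^2\to0$ uniformly, by the mean value theorem.

Let $B=\max\{|a|,b\}$. On an interval that avoids $s$ and on which $|\sigma|>\alpha B$, the control is identically $a$ or identically $b$. By (A1), $z'$ has one sign there and is bounded away from zero. Such an interval therefore has length at most $CZ$. Integrating (4.4) over these intervals gives

$$\|\sigma\|_\infty+|\ell|\le C\big(\epsilon+Z^2+\|d-\tilde u\|_1\big).\tag{4.5}$$

The right side tends to zero. By (3.4), $d(s)\to(\bar u_-+\bar u_+)/2$. With $t_s=(s-\bar s)/\epsilon$, assumption (A2) gives $d(s)=D(t_s)+o(1)$, and hence $t_s\to t_0$. In particular $s-\bar s=O(\epsilon)$, and

$$d-\tilde u=g+O(\epsilon),\qquad g(s+\epsilon y)=D(t_s+y)-D_0(y).\tag{4.6}$$

As functions of $y$, these profiles converge in $L^1(\mathbb R)$. They are nonpositive for $y<0$ and nonnegative for $y>0$, and their integrals over the two half-lines tend to $-m_-$ and $m_+$. In particular $\|d-\tilde u\|_1=O(\epsilon)$.

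(iii) *The size of the deviation.* We integrate

$$(\sigma z)'=\sigma(q-\bar q)-kz^2+h(u)(d-\tilde u)z\tag{4.7}$$

over both sides of the shock. The left side yields $\ell\,[G(u_-)z(s-)-G(u_+)z(s+)]$. Since $f'=G\Phi'$,

$$G(u_\pm)z(s\pm)=f(u_\pm)-f(\tilde u(s\pm))+O(Z^2).$$

We have $f(u_-)=f(u_+)$ and $f(\tilde u(s-))-f(\tilde u(s+))=O(\epsilon)$. By (4.5), the integrated left side is therefore $O((\epsilon+Z^2)^2)$.

Condition (3.3) implies $(\sigma+\alpha q)(q-\bar q)\le0$, and so $\sigma(q-\bar q)\le-\alpha\bar qz'$. Integration by parts shows that the integral of $\alpha\bar qz'$ is $O(\epsilon Z)$. The last term of (4.7) also has integral $O(\epsilon Z)$. As $z$ is uniformly Lipschitz on each side, we conclude that

$$C^{-1}Z^3\le\int_0^1z^2dx\le C\big(\epsilon Z+\epsilon^2+Z^4\big).$$

Because $Z\to0$, this gives

$$Z=O(\sqrt\epsilon),\qquad \int_0^1z^2dx=O(\epsilon^{3/2}),\qquad \|\sigma\|_\infty+|\ell|=O(\epsilon).\tag{4.8}$$

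(iv) *The layer equations.* Set $x=s+\sqrt\epsilon X$. Along a subsequence, $\ell/\epsilon\to L'$ and $z/\sqrt\epsilon\to\zeta(X)$ locally uniformly on each closed half-line. By (3.2), (4.4), and (4.6), $\sigma/\epsilon$ converges locally uniformly in $X\ne0$ to

$$\Sigma(X)=L'G_\pm+h_\pm m_\pm-h_\pm^2\int_0^X\zeta\,dX',\qquad\pm X>0.\tag{4.9}$$

By (4.8), $\zeta$ and $\Sigma$ are bounded and Lipschitz on each half-line.

The rescaled controls converge weakly-\* on bounded intervals to $Q=q_0+\zeta'$. Integrate the minimum condition (3.3) over such intervals and use weak lower semicontinuity. This shows that $Q$ minimizes $\Sigma r+\kappa r^2/2$ over $[a,b]$ almost everywhere, so $Q$ attains the maximum in (4.1). Differentiating as in Lemma 3.1, we obtain

$$W(\Sigma)=-(\Sigma+\kappa q_0)\zeta'-\frac\kappa2\zeta'^2,\qquad (W(\Sigma))'=-\zeta'\Sigma'=h_\pm^2\zeta\zeta'.$$

The bounded function $P=(\Sigma+\kappa q_0)\zeta$ therefore satisfies

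$$P'\le-h_\pm^2\zeta^2-W(\Sigma).$$

Hence $\zeta^2$ and $W(\Sigma)$ are integrable. Being Lipschitz, they tend to zero at $\pm\infty$, and so does $P$. The difference $h_\pm^2\zeta^2-2W(\Sigma)$ is constant on each half-line, so it vanishes. Since $P$ is nonincreasing on each half-line, $P\le0$ for $X<0$ and $P\ge0$ for $X>0$. In view of $h_+<0<h_-$, this proves

$$h_\pm\zeta(X)=-N(\Sigma(X)),\qquad\pm X>0.\tag{4.10}$$

(v) *Matching.* By (4.9) and (4.10),

$$u_\pm=\bar u_\pm-\sqrt\epsilon\,N(L'G_\pm+h_\pm m_\pm)+o(\sqrt\epsilon).$$

Inserting this into $u_-u_+=1$ shows that $L'$ solves (4.2). Thus $L'=L$ for every subsequence, which proves the expansions of $\ell$ and $u_-$.

Finally, (2.2) gives $\ln(A(1)/\bar A(1))=S(u_-)-S(v)$. The function $\ln(A/\bar A)$ equals $z$ upstream and $z+S(u_-)-S(v)$ downstream. The remaining assertions follow from (4.8). □

For $\kappa=0$ the constants are explicit. Put $\beta_-=h_-(q_0-a)$, $\beta_+=|h_+|(b-q_0)$, and $m=m_-+m_+/v^2$.

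**Corollary 4.2** *Assume (A1)–(A3) with $\kappa=0$. Then*

$$\delta^2=\frac{2m}{\beta_-^{-1}+v^{-6}\beta_+^{-1}},\qquad \min J=j(t_0)\,\epsilon-\frac23m\delta\,\epsilon^{3/2}+o(\epsilon^{3/2}),\tag{4.11}$$

*where $j(t)=\frac12\int_{\mathbb R}(D(t+y)-D_0(y))^2dy$.*

**Proof:** We have $W(\Sigma)=(q_0-a)\Sigma$ for $\Sigma\ge0$ and $W(\Sigma)=(b-q_0)|\Sigma|$ for $\Sigma\le0$. Thus (4.2) reads

$$\frac{\delta^2}{2\beta_-}=Lf'(v)+m_-,\qquad \frac{\delta^2}{2v^4\beta_+}=-Lv^2f'(v)+m_+.$$

Eliminating $L$ gives the formula for $\delta$.

Next write $J=\frac12\|d-\tilde u\|_2^2-\int(d-\tilde u)(u-\tilde u)+\frac12\|u-\tilde u\|_2^2$. The monotone integrable tails of $D-D_0$ are $O(1/|t|)$, so the first term is $\epsilon j(t_s)+O(\epsilon^2)$. The function $j$ is convex, with

$$j'(t)=(\bar u_--\bar u_+)\big(\tfrac12(\bar u_-+\bar u_+)-D(t)\big).$$

By (3.4) and (4.8), $j'(t_s)=O(\sqrt\epsilon)$. Hence $0\le j(t_s)-j(t_0)\le j'(t_s)(t_s-t_0)=o(\sqrt\epsilon)$.

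By (4.6), (4.8), and (4.10), the second term is $-m\delta\epsilon^{3/2}+o(\epsilon^{3/2})$.

For the third term, recall that $Q=a$ where $\Sigma>0$ and $Q=b$ where $\Sigma<0$. By (4.10), $|h_\pm\zeta|$ decreases linearly away from $X=0$ with slope $\beta_\pm$. It starts from $\delta$ on the left and from $\delta/v^2$ on the right. Once it reaches zero it stays there, because $P$ is monotone and vanishes at infinity.

Let $[-X_1,X_1]$ contain the support of $\zeta$. Integrating (4.7) over $|x-s|\ge X_1\sqrt\epsilon$ and using $\sigma(q-\bar q)\le0$ shows that this region contributes $o(\epsilon^{3/2})$. The third term is therefore

$$\Big(\frac{\delta^3}{6\beta_-}+\frac{\delta^3}{6v^6\beta_+}+o(1)\Big)\epsilon^{3/2}=\Big(\frac{m\delta}3+o(1)\Big)\epsilon^{3/2}.\qquad\square$$

## 5 The Optimal Duct Near the Shock

**Theorem 5.1** *Assume (A1)–(A3). For small $\epsilon$ the minimizers, and the other stationary points in Theorem 4.1, have the following properties.*

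*(i) If $L<0$, then $q>0$ in a neighborhood of $s$. For $\kappa=0$ we have $q=b$ there.*

*(ii) Let $L>0$, and let $\kappa=0$ or $a=0$. Then $q=a$ in a neighborhood of $s$. The largest interval around $s$ on which $q=a$ is*

$$I=\big[s-(\Lambda+o(1))\sqrt\epsilon,\ s+O(\epsilon)\big],\qquad \Lambda=\frac{\delta-\sqrt\kappa\,q_0}{h_-(q_0-a)}>0.$$

*The sign of $L$ is determined as follows.*

*(iii) For $\kappa=0$, $L$ has the sign of $\Theta-1$, with $\Theta$ given by (1.4).*

*(iv) Let $a=0$. If $\Theta<1$, then $L<0$ for all $\kappa$. If $\Theta>1$, the equation*

$$\Gamma(\kappa):=N(h_-m_-)+v^2N(h_+m_+)=0\tag{5.1}$$

*has a unique root $\kappa_*$, and $0<\kappa_*<|h_+|m_+/q_0$. Then $L>0$ for $\kappa<\kappa_*$ and $L<0$ for $\kappa>\kappa_*$.*

**Proof:** (i) By Theorem 4.1, both values $\sigma(s\pm)=\ell G(u_\pm)$ are negative. Now use (3.3).

(ii) In both cases, (3.3) gives $q=a$ where $\sigma>0$ and $q>a$ where $\sigma<0$. The same relation holds between $Q$ and $\Sigma$. Since $\sigma(s\pm)>0$, the control equals $a$ near $s$.

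We have $\Sigma(0-)=\Sigma_->0$ and $N(0)=\sqrt\kappa q_0$, so $\Lambda>0$. If $Q=a$ on $(X,0)$, then (4.10) gives

$$N(\Sigma(X))=\delta+h_-(q_0-a)X.\tag{5.2}$$

It follows that $\Sigma>0$ on $(-\Lambda,0)$. Fix a small $\theta>0$. For small $\epsilon$, uniform convergence gives $\sigma>0$ for $-\Lambda+\theta\le X\le-\theta$. For $-\theta\le X<0$, equations (4.4), (4.6), (4.8) and the inequality $g\le0$ give

$$\sigma\ge\ell G(u_-)-C\theta\epsilon>0.$$

Hence $q=a$ for $-\Lambda+\theta\le X\le0$.

Suppose instead that $q=a$ for $-\Lambda-\theta\le X\le0$ along a subsequence. Then $Q=a$ on this interval, while (5.2) gives $\Sigma<0$ on $(-\Lambda-\theta,-\Lambda)$. This is a contradiction, and the left endpoint of $I$ is as stated.

Downstream, for fixed $y>0$,

$$\frac{\sigma(s+\epsilon y)}\epsilon\to LG_++h_+\int_{t_0}^{t_0+y}(D-\bar u_+)\,dt.\tag{5.3}$$

As $y\to\infty$ the right side tends to $\Sigma_+$, which is negative by (4.3). Thus $I$ ends within $O(\epsilon)$ of $s$.

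(iii) The left side of (4.2) increases with $L$, so $L$ has the sign of $-\Gamma(\kappa)$. For $\kappa=0$ this is the sign of

$$v^4(b-q_0)|h_+|m_+-(q_0-a)h_-m_-.$$

Since $|h_+|/h_-=G_+/(v^2G_-)$, the claim follows from (2.1).

(iv) For $a=0$ we have $N(h_-m_-)=(2q_0h_-m_-+\kappa q_0^2)^{1/2}$, which increases strictly with $\kappa$. Put $\kappa_1=|h_+|m_+/q_0$. For $\kappa\le\kappa_1$, the maximum defining $W(h_+m_+)$ may be restricted to $r\ge q_0$, and so it is nonincreasing in $\kappa$. Hence the continuous function $\Gamma$ increases strictly on $[0,\kappa_1]$. For $\kappa\ge\kappa_1$ we have $N(h_+m_+)\ge0$ and $\Gamma>0$. The assertion now follows from (iii). □

We can now answer the question of the introduction. By the *misfit* of a flow we mean $\frac12\|u-d\|_2^2$.

**Corollary 5.2** *Assume (A1)–(A3) with $a=0$, and let $\epsilon$ be small. If $\Theta<1$, or if $\Theta>1$ and $\kappa>\kappa_*$, every optimal duct has exactly one flow. If $\Theta>1$ and $\kappa<\kappa_*$, then the following hold.*

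*(i) Every optimal duct carries a continuum of flows. Their largest misfit is $\frac12(\bar u_--\bar u_+)^2(\Lambda+o(1))\sqrt\epsilon$, whereas the unique flow in $\bar A$ has misfit $O(\epsilon)$.*

*(ii) An arbitrarily small decrease of $u_{\rm out}$ moves the shock upstream by at least $(\Lambda+o(1))\sqrt\epsilon$.*

*(iii) Problem (3.1) has no solution in the class of controls with $0<q\le b$ a.e.*

**Proof:** Uniqueness, the continuum of flows, and (ii) follow from Lemma 2.1 and Theorem 5.1. Moving the shock to $s'\in I$ changes $u$ by $(u_--u_+)|s'-s|^{1/2}$ in $L^2$. Since $\|u-d\|_2=O(\sqrt\epsilon)$, this gives the misfit in (i).

For (iii), take a minimizer. Let $q^\circ$ equal, on each side of $s$, the mean of $q$ on that side. Both means are positive for small $\epsilon$. The controls $(1-\theta)q+\theta q^\circ$, $0<\theta<1$, are positive and admit the same $s$ and $u_\pm$. Their costs tend to $\min J$ as $\theta\to0$. So the restricted problem has the same infimum, and by Theorem 5.1(ii) no positive control attains it. □

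If converging sections are allowed, the optimizer places the shock in one. That such a shock should be unstable is Liu's principle [10]. Our ducts need not vary slowly and our shocks need not be weak, so we include a proof of the linear statement.

**Corollary 5.3** *Assume (A1)–(A3) with $a<0$, $\kappa=0$, and $\Theta>1$, and let $\epsilon$ be small. Linearize the time dependent quasi-one-dimensional Euler equations about any optimal flow, keeping the inflow state and the exit velocity fixed. The linearized problem has a real positive eigenvalue.*

**Proof:** The equations are

$$U_t+F(U)_x+q\,(F(U)-p\,e_2)=0,$$

where $U=(\rho,\rho u,\rho E)$, $F=(\rho u,\rho u^2+p,(\rho E+p)u)$, $p=(\gamma-1)\rho(E-u^2/2)$, and $e_2=(0,1,0)$. By Theorem 5.1, $q=a$ near $s$.

We seek a perturbation $e^{\lambda t}\hat U(x)$ that vanishes upstream, with shock displacement $e^{\lambda t}$. Let brackets denote the downstream value minus the upstream value. The linearized Rankine–Hugoniot condition is

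$$F'(U_+)\hat U(s+)=\lambda[U]-a[p]e_2.$$

This is the initial value for a regular linear ODE on $[s,1]$. Its exit velocity $\hat u(1)$ is continuous in $\lambda$, and it suffices to find a zero with $\lambda>0$.

For $\lambda=0$, $\hat U$ is the derivative of the steady solution with respect to the shock position, with the exit velocity left free. By (2.2),

$$\hat u(1)=-h(u_{\rm out})S'(u_-)h(u_-)\,a<0.$$

For large $\lambda$, let $c$ be the sound speed and use the variables $w=(\hat p-\rho c\hat u,\ \hat p-c^2\hat\rho,\ \hat p+\rho c\hat u)$. They satisfy

$$w'=-\lambda\operatorname{diag}\Big(\frac1{u-c},\frac1u,\frac1{u+c}\Big)w+\mathcal B(x)w,$$

where $\mathcal B$ is bounded and independent of $\lambda$. In our units $c^2=(\gamma+1)/2-(\gamma-1)u^2/2$ and $[p]=[\rho]>0$. Together with $[\rho u]=0$ and $[\rho E]=[p]/(\gamma-1)-[p]/2$, this gives

$$\lim_{\lambda\to\infty}\frac{w_1(s)}\lambda=\frac{[\rho]\,(2-c_+^2+c_+u_+)}{u_+-c_+}.$$

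The limit is negative, because $u_+^2>\mu$ implies $c_+^2<2\gamma/(\gamma+1)<2$.

Put $\xi=\lambda^{-1}w\exp(-\lambda\int_s^x(c-u)^{-1}dx')$. In the system for $\xi$, the diagonal term proportional to $\lambda$ vanishes in the first component and is strictly damping in the other two. Hence $\xi$ is bounded uniformly for $\lambda\ge1$, and $\xi_2,\xi_3\to0$ for $x>s$. It follows that $\xi_1(1)$ tends to the negative limit above multiplied by $\exp\int_s^1\mathcal B_{11}$.

Thus $\hat u=(w_3-w_1)/(2\rho c)$ is positive at $x=1$ for large $\lambda$. The intermediate value theorem completes the proof. □

## 6 The Test Example

The computations in [3] use $\gamma=1.4$, $a=0$, $b=1$, and

$$u_{\rm in}=\frac{1.299}{\sqrt{1.2}},\qquad u_{\rm out}=\frac{0.506}{\sqrt{1.2}},\qquad \bar A(x)=1.05+0.1x+0.595(3x^2-2x^3).$$

The shock is bridged by a Hermite cubic. Up to translation, $D(t)=\bar u_--(\bar u_--\bar u_+)(3t^2-2t^3)$ on $[0,1]$, so $m_-=m_+=\frac3{32}(\bar u_--\bar u_+)$.

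The first equation in (2.2) becomes

$$v^{-2}\Big(\frac{6-v^{-2}}{6-v^2}\Big)^{5/2}=1.1528\ldots$$

The left side is $1.136\ldots$ at $v^2=2.1$ and $1.169\ldots$ at $v^2=2.2$. Hence $2.1<v^2<2.2$, and the second equation gives $1.29<\bar A(\bar s)<1.35$. Since $0<\bar A_x\le0.9925$, assumption (A1) holds and $q_0<0.77$. Therefore

$$\Theta=\frac{1-q_0}{q_0}\cdot\frac{v^2(6v^2-1)}{6-v^2}>\frac{0.23}{0.77}\cdot6.2>1.8.$$

*For all sufficiently small smoothing widths, every optimal duct of this example carries a continuum of flows.* The same estimates give $\Theta>1$ for $a=-\frac12$, and then every optimal flow is linearly unstable.

Rounded values of the constants are listed below, with $\delta$ and $\Lambda$ evaluated at $\kappa=0$.

| $v^2$ | $\bar s$ | $q_0$ | $\Theta$ | $\delta$ | $\Lambda$ | $\kappa_*$ | $b$ for which $\Theta=1$ |
|---|---|---|---|---|---|---|---|
| 2.15 | 0.422 | 0.735 | 2.40 | 0.329 | 0.548 | 0.046 | 0.846 |

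The run shown in [3, Figure 7.3] has a bridge of width $\epsilon=10.5/200$. In the units of [3], the first term of the cost expansion (4.11) is $1.14\cdot10^{-3}$, and the two terms together give $0.80\cdot10^{-3}$. The value reported there is $0.79\cdot10^{-3}$. By (5.3), the straight section should extend about $0.11\epsilon$ beyond the shock, which is about one cell of the grid used. These comparisons at a fixed $\epsilon$ are consistency checks only.

**Remark 6.1** The degeneracy does not show in the linearized state equation of [3]. Its invertibility condition, equation (4.10) of that paper, is $\partial_\tau R\ne0$ in the notation of Lemma 3.1, that is,

$$\frac{G(u_-)}s\int_0^sq\,dx\ne\frac{G(u_+)}{1-s}\int_s^1q\,dx.$$

In the example the two sides tend to approximately $0.24$ and $0.65$, so the condition holds at the minimizers for small $\epsilon$. There is no conflict with Corollary 5.2. Varying $s$ at fixed stretched controls changes the duct, whereas the corollary concerns one fixed duct.

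## 7 Conclusions

Smoothing the target makes the shock-fitted design problem differentiable, but it can change the character of the solution. Under (A1)–(A3), a smoothing of width $\epsilon$ produces an area error of order $\sqrt\epsilon$. Without regularization and for $\Theta>1$, the optimal shock is undetermined if $a=0$ and linearly unstable if $a<0$, however small $\epsilon$ is. The failure can be detected from the sign of the multiplier $\ell$, which an SQP method already computes. For $a=0$ it is prevented by a Tikhonov weight $\kappa\epsilon$ with $\kappa>\kappa_*$.

The analysis concerns velocity tracking in the undiscretized problem. It does not decide the borderline cases $\Theta=1$ and $\kappa=\kappa_*$.
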